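# Worst-Case Errors of Perceptron Networks on Data from Gaussian and Other Radial Kernels

Claude

*Autonomous unpublished manuscript*

The smallest empirical error attainable by a network with $n$ Heaviside perceptrons is studied for samples taken from kernel models on $\mathbb R^d$. No restriction is placed on the size of the sample, the location of its inputs, the width of the kernel, or the weights of the network. It is shown that over the unit ball of the gaussian reproducing kernel Hilbert space, the worst-case error equals $\frac1n\min\{\sqrt d,1+\ln n\}$ up to absolute constants, for all $n$ and $d$. The error thus has a dimension-free bound of order $\frac{\ln n}{n}$. The logarithm is necessary even for samples from a single gaussian unit. For the Laplace, Matérn, and inverse multiquadric kernels, the worst-case error has order $\frac1n$ uniformly in $d$. Both rates follow from estimates for general radial kernels in terms of the concentration of the widths of their gaussian components.

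## 1 Introduction

A perceptron is constant along hyperplanes, while a gaussian unit is localized around a point. One way to compare them is to take a sample from the function $\gamma_d(x)=\exp(-|x|^2)$ and ask how well $n$ perceptrons can fit it. Kůrková (2008, proposition 1) showed that for $d$ odd, an empirical error of at most $4d^2/n$ is attainable, however large and however widely scattered the sample is. Her proof combines the Maurey-Jones-Barron theorem with the bound $2d$ on the variation of $\gamma_d$ with respect to half-spaces (Kainen, Kůrková, & Vogt, 2007).

We ask for the true worst case over all samples. Is the dimension needed at all? And does any bound survive when the single unit is replaced by an arbitrary gaussian kernel model of norm one?

The other upper bounds known to us depend on the spread of the inputs. On a ball of radius $r$, the Fourier method of Barron (1993) gives $O(r^2d/n)$ for such models (see also Cheang & Barron, 2000). Safran, Eldan, and Shamir (2019) approximate radial functions on the unit ball, Bietti and Bach (2021) compare network and radial kernels on the sphere, and Lee (2026) gives kernel-based bounds for subgaussian inputs. On the whole of $\mathbb R^d$, Kumar, Parhi, and Belkin (2025) showed that the gaussian kernel space contains functions whose norm as ReLU networks is infinite, and they asked what this gap means for learning. Lower bounds with unrestricted weights are known for certain other radial targets (Eldan & Shamir, 2016; Safran et al., 2019). Those arguments apply to cosine units as well, and $n$ cosine units fit every model considered here with error at most $1/n$.

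In this letter, we prove that the worst-case error for gaussian kernel models of norm one has the order

$$\frac{\min\{\sqrt d,\ 1+\ln n\}}{n}$$

for all $n$ and $d$. When $d$ exceeds a constant multiple of $\ln n$, samples from $\gamma_d$ itself attain this order. So the best factor depending on $d$ alone that can replace $4d^2$ has order $\sqrt d$, and the best factor depending on $n$ alone has order $\ln n$. For the much less smooth Laplace kernel, neither factor occurs.

Section 2 introduces the worst-case errors and states the main theorems. Section 3 derives the upper bounds. Section 4 proves the lower bound for one radial unit, and section 5 extends it to kernel spaces for all $n$ and $d$. Section 6 discusses the results and their limits.

## 2 Worst-Case Errors for Radial Kernels

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ for $t<0$. Networks with $n$ perceptrons compute the set

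$$span_nH_d=\Big\{\sum_{i=1}^n a_i\vartheta(w_i\cdot x+b_i)\ \Big|\ a_i,b_i\in\mathbb R,\ w_i\in S^{d-1}\Big\}.$$

The empirical error on a sample $z=\{(u_i,v_i)\mid i=1,\dots,m\}$ with distinct inputs is $\mathcal E_z(g)=\frac1m\sum_i(g(u_i)-v_i)^2$. We say that $z$ is a sample from $f$ if $v_i=f(u_i)$ for all $i$. For $f$ bounded and continuous and a finite measure $\mu$ on $\mathbb R^d$, put

$$e_n(f)=\sup_{z\text{ from }f}\ \min_{g\in span_nH_d}\mathcal E_z(g),\qquad \delta_n(f,\mu)=\inf_{g\in span_nH_d}\|f-g\|_\mu^2,$$

where $\|.\|_\mu$ is the norm of $\mathcal L^2_\mu$. The minimum exists because on a finite set, $span_nH_d$ is a finite union of linear spaces. It equals $\delta_n(f,\mu)$ for $\mu$ uniform on the inputs.

A probability measure $\nu$ on $\mathbb R$ defines a kernel and a radial unit,

$$K_\nu(x,y)=\int\exp(-e^{2t}|x-y|^2)\,d\nu(t),\qquad \gamma_\nu(x)=K_\nu(x,0).$$

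By Schoenberg (1938), these are exactly the continuous radial kernels that are positive definite in every dimension, equal 1 on the diagonal, and vanish at infinity. Let $(\mathcal H_\nu,\|.\|_{K_\nu})$ be the reproducing kernel Hilbert space of $K_\nu$ on $\mathbb R^d$. We study

$$W_\nu(n,d)=\sup\{e_n(f)\mid \|f\|_{K_\nu}\le1\}.$$

Translating $\nu$ changes the width of the kernel. It does not change $W_\nu$, because $span_nH_d$ is invariant under dilations. Set

$$\Lambda=\min\{\sqrt d,\ 1+\ln n\},\qquad p_\Lambda(t)=\frac{\Lambda}{\pi(1+\Lambda^2t^2)},\qquad \nu_\Lambda=p_\Lambda*\nu .$$

Thus $\nu_\Lambda$ is the density obtained by smoothing $\nu$ at the scale $1/\Lambda$. For $h:\mathbb R\to\mathbb R$, let $\|h\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|h|$.

**Theorem 1.** *For all positive integers $n,d$ and every probability measure $\nu$ on $\mathbb R$,*

$$c\,\frac{\|\nu_\Lambda\|_{\sup}}{n}\le W_\nu(n,d)\le C\,\frac{\|\nu_\Lambda\|_*}{n}.$$

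*Moreover, for every probability measure $\mu$ on $\mathbb R^d$ and every $f\in\mathcal H_\nu$,*

$$\delta_n(f,\mu)\le C\,\frac{\|\nu_\Lambda\|_*\,\|f\|_{K_\nu}^2}{n}.\tag{2.1}$$

**Theorem 2.** *There is an absolute constant $C_0$ such that $e_n(\gamma_d)\asymp\Lambda/n$ whenever $d\ge C_0\ln n$. Furthermore,*

$$\sup_n\ n\,e_n(\gamma_d)\asymp\sqrt d\qquad\text{and}\qquad\sup_d\ n\,e_n(\gamma_d)\asymp1+\ln n .$$

The two sides of theorem 1 match for the common kernels. Let $Q_\nu(h)=\sup_t\nu([t-h,t+h])$. Splitting $\mathbb R$ into intervals of length $2/\Lambda$ shows that

$$\|\nu_\Lambda\|_{\sup}\asymp\Lambda\,Q_\nu(1/\Lambda).\tag{2.2}$$

**Corollary 1.** *The following hold uniformly in $n$ and $d$. In ii and iii, the constants depend on $\nu$.*

*i. For the gaussian kernel, $W_\nu(n,d)\asymp\Lambda/n$.*

*ii. If $\nu$ has a density $h$ with $\|h\|_*<\infty$, then $W_\nu(n,d)\asymp1/n$. This covers the Laplace, Matérn, and inverse multiquadric kernels.*

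*iii. If $\nu$ has compact support, then $W_\nu(n,d)\asymp\Lambda Q_\nu(1/\Lambda)/n$. In this case, $nW_\nu(n,d)$ is bounded if and only if $\nu$ has a bounded density.*

**Proof.** i. Here $\nu_\Lambda=p_\Lambda$, and both norms have order $\Lambda$.

ii. A translation increases $\|.\|_*$ at most twofold, so $\|\nu_\Lambda\|_*\le2\|h\|_*$. The function $\nu_1$ is a convolution of $\nu_\Lambda$ with a probability measure, so $\|\nu_\Lambda\|_{\sup}\ge\|\nu_1\|_{\sup}>0$. For the Matérn kernel of order $\alpha>0$, $h(t)$ is proportional to $\exp(-2\alpha t-e^{-2t}/4)$, and $\alpha=1/2$ gives the Laplace kernel $e^{-|x-y|}$. For $(1+|x-y|^2)^{-\alpha}$, it is proportional to $\exp(2\alpha t-e^{2t})$.

iii. If $\nu$ is supported in $[-L,L]$, then $\nu_\Lambda(t)\le(|t|-L)^{-2}$ for $|t|>L$. Hence $\|\nu_\Lambda\|_*\le(2L+4)\|\nu_\Lambda\|_{\sup}+C$. Now use $\|\nu_\Lambda\|_{\sup}\ge\|\nu_1\|_{\sup}$ and equation 2.2. ∎

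Our lower bounds are first proven for absolutely continuous measures. The next proposition transfers them to finite samples. It adapts the compactness argument of Kainen, Kůrková, and Vogt (2003).

**Proposition 1.** *Let $f$ be bounded and continuous, and let finite measures $\mu_j$ converge weakly to an absolutely continuous probability measure $\mu$. Then $\liminf_j\delta_n(f,\mu_j)\ge\delta_n(f,\mu)$. In particular, $e_n(f)\ge\delta_n(f,\mu)$.*

**Proof.** Passing to a subsequence, choose $g_j=\sum_ia_{ij}\vartheta(w_{ij}\cdot x+b_{ij})$ so that $\|f-g_j\|^2_{\mu_j}$ tends to the lower limit and $(w_{ij},b_{ij})\to(w_i,b_i)\in S^{d-1}\times[-\infty,\infty]$. The limit hyperplanes cut $\mathbb R^d$ into open cells. Let $S_1,\dots,S_r$ be those of positive $\mu$-measure, and let $B$ be the $r\times n$ matrix of the values of $\vartheta(w_i\cdot x+b_i)$ on them.

Take open sets $O_l$ with compact closure in $S_l$ and $\mu(O_l)>0$. For large $j$, the function $g_j$ equals the constant $(Ba_j)_l$ on $O_l$, where $a_j=(a_{ij})_i$. Since $\liminf_j\mu_j(O_l)>0$, the vectors $Ba_j$ are bounded. A subsequence of them converges to some $Ba$, because the range of $B$ is closed. By weak convergence,

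$$\lim_j\|f-g_j\|^2_{\mu_j}\ge\sum_l\int_{O_l}|f-(Ba)_l|^2d\mu .$$

As $O_l$ increases to $S_l$, the right side tends to $\|f-g\|_\mu^2$ with $g=\sum_ia_i\vartheta(w_i\cdot x+b_i)$. Terms with $b_i=\pm\infty$ are $\mathcal L^2_\mu$-limits of perceptrons, so $\|f-g\|_\mu^2\ge\delta_n(f,\mu)$.

For the last claim, draw independent points from $\mu$. Almost surely they are distinct and their empirical measures converge weakly to $\mu$. ∎

## 3 Upper Bounds for All Input Distributions

We use the Maurey-Jones-Barron theorem (Pisier, 1981; Jones, 1992; Barron, 1993) in the following form. If $D$ is a set of unit vectors in a Hilbert space and $f$ lies in $V$ times the closed convex hull of $D\cup-D$, then the distance of $f$ from $span_ND$ is at most $V/\sqrt N$.

We apply it to slabs $S=\{x\mid a\le w\cdot x<b\}$, normalized by their probability:

$$D=\{1_S/\sqrt{\mu(S)}\mid S\text{ is a slab},\ \mu(S)>0\}\subset span_2H_d .$$

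A slab of small probability may carry a large coefficient, which removes the dependence on the spread of the inputs. The random partition into slabs used below is familiar from hashing (Datar, Immorlica, Indyk, & Mirrokni, 2004) and is related to the random binning of Rahimi and Recht (2007).

**Proof of the Upper Bounds in Theorem 1.** It suffices to prove inequality 2.1 for $\|f\|_{K_\nu}\le1$. As $|f|\le1$ and $\|\nu_\Lambda\|_*\ge1$, we may assume $n\ge2$. For $g\in\mathcal L^2_\mu$, put $\eta(g)=\sup_{\phi\in D}|\langle\phi,g\rangle_\mu|$ and

$$J(t)=\iint\exp(-e^{2t}|x-y|^2)\,g(x)g(y)\,d\mu(x)d\mu(y)\ge0 .$$

*Step 1: Slabs control local averages of $J$.* We claim that for every integer $j$,

$$\int_j^{j+1}J(t)\,dt\le8\,\eta(g)^2.\tag{3.1}$$

Let $Z$ be a standard gaussian vector in $\mathbb R^d$, and let $b$ be independent and uniform on $[0,1)$. The level sets $S_l$ of $\lfloor\sqrt2e^jZ\cdot x+b\rfloor$ partition $\mathbb R^d$ into slabs, so

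$$\sum_l\Big(\int_{S_l}g\,d\mu\Big)^2\le\eta(g)^2\sum_l\mu(S_l)=\eta(g)^2.$$

The probability that $x$ and $y$ lie in the same slab is

$$\mathbb E\big(1-\sqrt2e^j|Z\cdot(x-y)|\big)_+=\int_{\mathbb R}\frac{1-\cos\xi}{\pi\xi^2}\exp(-\xi^2e^{2j}|x-y|^2)\,d\xi .$$

Taking expectations and substituting $\xi=e^{t-j}$, we get $\int\frac{2(1-\cos\xi)}{\pi\xi}J(t)\,dt\le\eta(g)^2$. For $1\le\xi\le e$, we have $1-\cos\xi\ge2\xi^2/\pi^2$, so the weight is at least $4/\pi^3>1/8$. This proves inequality 3.1.

*Step 2: Averages at the scale $1/\Lambda$ control values of $J$.* We claim that for all $t$,

$$J(t)\le C\,(p_\Lambda*J)(t)+\|g\|_\mu^2/n.\tag{3.2}$$

Suppose first that $\Lambda=\sqrt d$. We have $J(t)=\int|\widehat{g\mu}(\omega)|^2\phi_t(\omega)\,d\omega$, where $\phi_t$ is the centered gaussian density with covariance $2e^{2t}I$. With $y=|\omega|^2/(2e^{2t})$,

$$\phi_{t+s}(\omega)/\phi_t(\omega)=\exp\big(-sd+y(1-e^{-2s})/2\big).$$

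Let $0\le s\le1/(2\sqrt d)$. If $y\ge2d$, this ratio is at least 1, because $1-e^{-2s}\ge s$. If $y\le2d$, the product of the ratios for $s$ and $-s$ is $\exp(y(1-\cosh2s))\ge e^{-2}$. In both cases $\phi_t\le e(\phi_{t+s}+\phi_{t-s})$, and so $J(t)\le e(J(t+s)+J(t-s))$. Averaging over $s$ gives inequality 3.2.

Now let $\Lambda=1+\ln n$ and $T=2\Lambda$. In the strip $|\mathrm{Im}\,t|<\pi/4$, the function $J$ is holomorphic and bounded by $\|g\|_\mu^2$. Write the de la Vallée Poussin kernel as

$$\kappa(s)=\frac{\cos Ts-\cos2Ts}{\pi Ts^2}=\kappa_+(s)+\kappa_+(-s),\qquad\kappa_+(s)=\frac{e^{iTs}-e^{2iTs}}{2\pi Ts^2}.$$

In $\int J(t+s)\kappa(s)\,ds$, move the contour to $\mathrm{Im}\,s=-1/2$. Then move the term containing $\kappa_+(s)$ to $\mathrm{Im}\,s=1/2$. The simple pole of $\kappa_+$ at 0 has residue $1/(2\pi i)$ and contributes $J(t)$. Each of the two remaining integrals has modulus at most $2T^{-1}e^{-T/2}\|g\|_\mu^2\le\|g\|_\mu^2/(2n)$. Since $|\kappa|\le4p_T\le8p_\Lambda$ on $\mathbb R$, inequality 3.2 follows.

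*Step 3: Duality.* By the reproducing property and inequalities 3.2 and 3.1,

$$\langle f,g\rangle_\mu^2\le\int J\,d\nu\le C\int\nu_\Lambda J\,dt+\frac{\|g\|_\mu^2}n\le V^2\eta(g)^2+\frac{\|g\|_\mu^2}n,\qquad V^2=C\|\nu_\Lambda\|_* .$$

Let $f_0$ be the nearest point to $f$ in $V$ times the closed convex hull of $D\cup-D$, and take $g=f-f_0$. Then $\langle f_0,g\rangle_\mu=V\eta(g)$, so

$$\|g\|_\mu^2=\langle f,g\rangle_\mu-V\eta(g)\le\|g\|_\mu/\sqrt n.$$

Thus $\|f-f_0\|_\mu\le1/\sqrt n$. Applying the Maurey-Jones-Barron theorem to $f_0$ with $N=\lfloor n/2\rfloor$ proves inequality 2.1. ∎

For the gaussian kernel $K$ of any width, every sample $z$, and every $f$ in the space of $K$, the triangle inequality now gives

$$\min_{g\in span_nH_d}\mathcal E_z(g)\le2\,\mathcal E_z(f)+\frac{C\Lambda}{n}\|f\|_K^2 .$$

So up to a constant factor, $n$ perceptrons reach the optimal value of kernel ridge regression with parameter $\Lambda/n$, at whichever width suits the data best. The same inequality holds for the expected error, with an infimum on the left.

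## 4 Lower Bounds for a Single Radial Unit

All of our sharp lower bounds rest on the following theorem.

**Theorem 3.** *There are absolute constants $A\ge8$ and $T_0\ge2$ with the following property. Let*

$$T\ge T_0,\qquad d\ge(AT)^2,\qquad e^{4T}\le n\le2^{T^2},$$

*and let $\nu$ be supported in $[-\frac1{AT},\frac1{AT}]$. Then $\delta_n(\gamma_\nu,\mu)\ge cT/n$ for some absolutely continuous probability measure $\mu$.*

Given $n$ perceptrons, we construct two linear functionals that agree exactly on each of them but differ on the target. Their difference vanishes on the network whatever its output weights are. The first functional uses only radial averages, and the second uses only Hermite components of high degree.

Let $Z$ be a standard gaussian vector in $\mathbb R^d$. Let $\mu$ be the law of $e^SZ$, where $S$ is independent of $Z$ and has the Cauchy density $p_1$. For a complex function $G(s,x)$ that is even in $x$, define

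$$\ell_G(g)=\int\mathbb E\big[g(e^sZ)G(s,Z)\big]ds,\qquad[G]^2=\pi\int(1+s^2)\,\mathbb E|G(s,Z)|^2ds .$$

Then $\ell_G$ vanishes on odd functions, and by the Cauchy-Schwarz inequality,

$$|\ell_G(g)|\le[G]\,\|g\|_\mu.\tag{4.1}$$

Let $\chi_{w,\beta}$ be the characteristic function of $\{x\mid|w\cdot x|>e^\beta\}$. Almost everywhere, the even part of a perceptron is a linear combination of the constant 1 and one function $\chi_{w,\beta}$.

Let $h_j$ be the orthonormal Hermite polynomials for the standard gaussian measure on $\mathbb R$. Let $\mathbf h_j(x)$ be the symmetric tensor with $\langle\mathbf h_j(x),w^{\otimes j}\rangle=h_j(w\cdot x)$ for all $w\in S^{d-1}$. The pairing of tensors is bilinear, and $|.|$ denotes their Euclidean norm. We use three standard facts: Hermite components of different degrees are orthogonal, $\mathbb E|\langle B,\mathbf h_j(Z)\rangle|^2\le|B|^2$ for every tensor $B$, and for bounded $\phi$,

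$$\mathbb E[\phi(w\cdot Z)\mathbf h_j(Z)]=\mathbb E[\phi(Z_1)h_j(Z_1)]\,w^{\otimes j}.\tag{4.2}$$

The first auxiliary result produces functionals with prescribed values on perceptrons.

**Proposition 2.** *Let $T\ge2$, and let $k=0$ or $T^2\le k\le2T^2$. Let $\Phi(\beta)=\int q(\tau)e^{i\tau\beta}d\tau$, where $q$ is smooth, is supported in $[T/2,5T/2]$, and takes values in complex tensors of order $2k$. Then there is a function $G$, of Hermite degree $2k$ in $x$, such that for all $w$ and $\beta$,*

$$\ell_G(1)=0,\qquad\ell_G(\chi_{w,\beta})=\langle\Phi(\beta),w^{\otimes2k}\rangle,\qquad[G]^2\le CL_k\int(1+\beta^2)|\Phi(\beta)|^2d\beta,$$

*where $L_0=e^{4T}$ and $L_k=T^4$ for $k>0$.*

**Proof.** Put $M_k(\tau)=\mathbb E[|Z_1|^{-i\tau}h_{2k}(Z_1)]$. For large real $p$, gaussian integration by parts gives

$$\sqrt{(2k)!}\ \mathbb E[|Z_1|^ph_{2k}(Z_1)]=p(p-2)\cdots(p-2k+2)\,\mathbb E|Z_1|^p.$$

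This extends analytically to $\mathrm{Re}\,p>-1$, so

$$M_k(\tau)=\frac{2^{-i\tau/2}\,\Gamma(\frac{1-i\tau}2)}{\sqrt{\pi\,(2k)!}}\prod_{j=0}^{k-1}(-i\tau-2j).\tag{4.3}$$

In particular, $M_k(\tau)\ne0$ for $\tau>0$. Define the Schwartz function $Y$ and the function $G$ by

$$Y(s)=\int\frac{q(\tau)}{M_k(\tau)}e^{i\tau s}d\tau,\qquad G(s,x)=-\langle Y'(s),\mathbf h_{2k}(x)\rangle.\tag{4.4}$$

Integrating first in $s$ and using equation 4.2, we get $\ell_G(1)=0$ and

$$\ell_G(\chi_{w,\beta})=\mathbb E\big\langle Y(\beta-\ln|w\cdot Z|),\mathbf h_{2k}(Z)\big\rangle=\langle\Phi(\beta),w^{\otimes2k}\rangle .$$

By Plancherel's theorem,

$$[G]^2\le C\int\Big(\Big|\frac{\tau q}{M_k}\Big|^2+\Big|\Big(\frac{\tau q}{M_k}\Big)'\Big|^2\Big)d\tau\le CT^2\max_{[T/2,5T/2]}\frac{1+|M_k'/M_k|^2}{|M_k|^2}\int(1+\beta^2)|\Phi|^2d\beta.\tag{4.5}$$

It remains to estimate the maximum. With $\Psi=\Gamma'/\Gamma$, equation 4.3 gives

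$$\frac{M_k'}{M_k}=\frac i2\Big(\Psi\big(k+\tfrac{i\tau}2\big)-\Psi\big(\tfrac{i\tau}2\big)-\Psi\big(\tfrac{1-i\tau}2\big)-\ln2\Big).$$

For $\mathrm{Re}\,\zeta\ge0$ and $|\zeta|\ge1/2$, we have $\Psi(\zeta)=\ln|\zeta|+O(1)$. Hence $M_k'/M_k$ is $O(\ln T)$ for $k=0$. For $T^2\le k\le2T^2$, the logarithms cancel and it is $O(1)$.

Next, $|M_0|^{-2}=\cosh(\pi\tau/2)\le e^{5\pi T/4}$. Since $5\pi/4<4$, this settles the case $k=0$. For $k>0$,

$$|M_k|^2=\frac{\tau^2\,4^{k-1}}{k^2\binom{2k}k\cosh(\pi\tau/2)}\prod_{j=1}^{k-1}\Big(1+\frac{\tau^2}{4j^2}\Big).$$

The product over all $j\ge1$ equals $\sinh(\pi\tau/2)/(\pi\tau/2)$. The factors with $j\ge k$ contribute at most $e^{\tau^2/(2k)}\le e^{25/8}$. As $\binom{2k}k\le4^k/\sqrt{\pi k}$, we obtain $|M_k|^2\ge c\tau k^{-3/2}\ge cT^{-2}$. Inequality 4.5 completes the proof. ∎

The second auxiliary result is where the number of perceptrons enters. It extends the dual form of an inequality of Vybíral (2020) for Schur products by a translation parameter. The averaging over translations is in the spirit of Nikolskii inequalities for shift-invariant spaces (Borwein & Erdélyi, 2006).

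**Proposition 3.** *Let $\sigma>0$, let $\beta_1,\dots,\beta_n\in\mathbb R$, and let $y_1,\dots,y_n$ be unit vectors in $\mathbb R^N$. There is an $N\times N$ matrix function $P(\beta)=\int_{-\sigma}^\sigma p(\tau)e^{i\tau\beta}d\tau$, with $p$ integrable, such that*

$$y_j^{\mathsf T}P(\beta_j)y_j=1\quad(j=1,\dots,n),\qquad\int|P(\beta)|^2d\beta\le\frac{2\pi n}\sigma,$$

*where $|P|$ is the Frobenius norm.*

**Proof.** In $\mathcal L^2([0,\sigma];\mathbb C^N)$, put $\phi_{\beta,y}(t)=\sigma^{-1/2}e^{it\beta}y$. Let $\Pi$ be the orthogonal projection onto the span of the $n$ functions $\phi_{\beta_j,y_j}$, and let $\epsilon_1,\dots,\epsilon_r$ be an orthonormal basis of this span. Define

$$E_l(\beta)=\sigma^{-1/2}\int_0^\sigma\epsilon_l(t)e^{-it\beta}dt,\qquad P(\beta)=\sum_{l=1}^rE_l(\beta)E_l(\beta)^* .$$

Then $P$ has the required Fourier representation, and $y^*P(\beta)y=\|\Pi\phi_{\beta,y}\|^2\le|y|^2$, with equality at each $(\beta_j,y_j)$. So the eigenvalues of $P(\beta)$ lie in $[0,1]$, and $|P|^2\le\mathrm{tr}\,P=\sum_l|E_l|^2$. By Plancherel's theorem, $\int|E_l|^2=2\pi/\sigma$, and $r\le n$. ∎

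**Proof of Theorem 3.** By dilation invariance, it suffices to bound $\delta_n(f,\mu)$ for the measure $\mu$ above and $f(x)=\gamma_\nu(Tx/\sqrt{2d})$. Fix $g\in span_nH_d$. Its even part is a linear combination of 1 and some functions $\chi_{w_j,\beta_j}$, $j=1,\dots,n$.

*Step 1: A test function.* Fix a smooth $\theta\ge0$ supported in $(1,2)$ with $\int\theta=1$. Put

$$\varphi(\tau)=\mathrm{Im}\ln\Gamma(1+i\tau)-\tau\ln T,\qquad q(\tau)=T^{-1/2}\theta(\tau/T)e^{-i\varphi(\tau)},\qquad\psi(\beta)=\int q(\tau)e^{i\tau\beta}d\tau .$$

On $[T,2T]$, Stirling's formula gives $\varphi'=\ln(\tau/T)+O(1/T)$ and $\varphi''=1/\tau+O(1/T^2)$. So for $T_0$ large, $|\varphi'|\le1$ and $\varphi''\ge1/(3T)$ there.

We apply van der Corput's lemma (Stein, 1993, chap. VIII, section 1.2). It bounds an oscillatory integral whose amplitude $a$ is compactly supported in an interval by $C\lambda^{-1/2}\int|a'|$ when the second derivative of the phase has modulus at least $\lambda$ there. It gives $C\lambda^{-1}\int|a'|$ when the first derivative is monotone and has modulus at least $\lambda$. For the phase $\tau\beta-\varphi(\tau)$, these yield $|\psi(\beta)|\le C$ for all $\beta$ and $|\psi(\beta)|\le C/|\beta|$ for $|\beta|\ge2$. Together with Plancherel's theorem, we get

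$$\sup_\beta\,(1+\beta^2)|\psi(\beta)|^2\le C,\qquad\int(1+\beta^2)|\psi|^2d\beta=2\pi\int(|q|^2+|q'|^2)\,d\tau\le C.\tag{4.6}$$

*Step 2: Two functionals that agree on $g$.* Let $G_0$ be given by equation 4.4 with $k=0$ and $\Phi=\psi$. By proposition 2,

$$\ell_{G_0}(\chi_{w,\beta})=\psi(\beta),\qquad[G_0]^2\le Ce^{4T}\le Cn.$$

Let $I$ be the set of integers in $[T^2,2T^2]$. For $k\in I$, apply proposition 3 with $\sigma=T/2$ and $y_j=w_j^{\otimes k}$, and regard the resulting matrix $P_k(\beta)$ as a tensor of order $2k$. The function $\Phi_k=\psi P_k$ has a smooth Fourier transform supported in $[T/2,5T/2]$. By proposition 3 and inequality 4.6,

$$\langle\Phi_k(\beta_j),w_j^{\otimes2k}\rangle=\psi(\beta_j),\qquad\int(1+\beta^2)|\Phi_k|^2d\beta\le Cn/T .$$

Proposition 2 turns $\Phi_k$ into a function $G_k$ with $[G_k]^2\le CnT^3$. These functions have different Hermite degrees, so their average $\widetilde G=|I|^{-1}\sum_{k\in I}G_k$ satisfies $[\widetilde G]^2\le CnT$.

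Both $\ell_{G_0}$ and $\ell_{\widetilde G}$ vanish on constants and take the value $\psi(\beta_j)$ on $\chi_{w_j,\beta_j}$. Hence they agree on $g$, and inequality 4.1 gives

$$|\ell_{G_0}(f)-\ell_{\widetilde G}(f)|\le C\sqrt{nT}\,\|f-g\|_\mu.\tag{4.7}$$

*Step 3: The first functional is large on $f$.* Let $U$ have law $\nu$ and be independent of $Z$, and put $V=e^U|Z|/\sqrt d$. The radial average of $f$ is $F(s)=\mathbb Ef(e^sZ)=\mathbb E\exp(-T^2V^2e^{2s}/2)$. Euler's integral gives

$$\int e^{i\tau s}F'(s)\,ds=-2^{i\tau/2}\,\Gamma(1+\tfrac{i\tau}2)\,\mathbb E(TV)^{-i\tau}.$$

By the duplication and reflection formulas, $2^{i\tau/2}\Gamma(1+\frac{i\tau}2)/M_0(\tau)=\Gamma(1+i\tau)\cosh\frac{\pi\tau}2$. The squared modulus of this quantity is $\frac{\pi\tau}2\coth\frac{\pi\tau}2$. Our choice of $\varphi$ cancels its phase and the factor $T^{-i\tau}$. With $Y$ as in equation 4.4, we therefore have

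$$\ell_{G_0}(f)=\int YF'\,ds=-T^{-1/2}\int\theta(\tau/T)\Big(\frac{\pi\tau}2\coth\frac{\pi\tau}2\Big)^{1/2}\,\mathbb EV^{-i\tau}\,d\tau .$$

The variable $\ln(|Z|^2/d)$ has mean $\Psi(d/2)-\ln(d/2)$ and variance $\Psi'(d/2)$, both $O(1/d)$. So $\mathbb E\ln^2V\le C/(AT)^2$. Fix $A\ge8$ so large that $4T^2\,\mathbb E\ln^2V\le1$. For $\tau\le2T$, we then have $\mathrm{Re}\,\mathbb EV^{-i\tau}\ge1-\frac{\tau^2}2\mathbb E\ln^2V\ge\frac12$. Hence

$$|\ell_{G_0}(f)|\ge T/2.\tag{4.8}$$

*Step 4: The second functional is small on $f$.* For each $s$, the function $f(e^sx)$ is an average of functions $\phi(x)=\exp(-a|x|^2/2)$ with $a>0$. Let $\phi_{2k}$ be the Hermite component of $\phi$ of degree $2k$. If $Z'$ is a standard gaussian vector with correlation $\varrho$ to $Z$, then

$$\sum_k\varrho^{2k}\,\mathbb E\phi_{2k}(Z)^2=\mathbb E\,\phi(Z)\phi(Z')=\big((1+a)^2-a^2\varrho^2\big)^{-d/2}.$$

Put $p=a/(1+a)$ and $B_k=\prod_{j=1}^k\frac{d/2+j-1}j$. Comparing coefficients gives

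$$\mathbb E\phi_{2k}(Z)^2=B_k\,p^{2k}(1-p)^d\le1/B_k,$$

because $B_kp^k(1-p)^{d/2}$ is a negative binomial probability. For $k\in I$, we have $k\le d/2-1$, so $B_k\ge2^k$. Thus the projection of $f(e^sx)$ onto the degrees $2k$, $k\in I$, has squared norm at most $2^{1-T^2}\le2/n$, uniformly in $s$. Only this projection contributes to $\ell_{\widetilde G}(f)$, so

$$|\ell_{\widetilde G}(f)|\le[\widetilde G]\sqrt{2/n}\le C\sqrt T.\tag{4.9}$$

For $T_0$ large, inequalities 4.7 to 4.9 give $T/4\le C\sqrt{nT}\|f-g\|_\mu$. Hence $\|f-g\|_\mu^2\ge cT/n$. ∎

Small values of the parameters are covered by an elementary bound.

**Proposition 4.** *For every $N$ there is $c_N>0$ such that for all $d$ and all $\nu$ supported in $[-1,1]$, some absolutely continuous probability measure $\mu$ satisfies $\delta_N(\gamma_\nu,\mu)\ge c_N$.*

**Proof.** Fix a unit vector $\mathbf e$. Let $\mu$ be the law of $X+j\mathbf e$, where $X$ is uniform on $\{|x|\le1/4\}$ and $j$ is independent and uniform on $\{0,\dots,N+1\}$. A perceptron changes its value at most once along a line. So for each $X$, a network with $N$ perceptrons takes the same value at two consecutive points $X+j\mathbf e$ and $X+(j+1)\mathbf e$. Their norms are at most $N+2$ and differ by at least $1/2$. The values of $\gamma_\nu$ at these points therefore differ by at least a positive number depending only on $N$. ∎

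**Proof of Theorem 2.** The upper bounds follow from inequality 2.1, as $\gamma_d$ has kernel norm 1. For the lower bound, let $d\ge A^2\log_2n$ and $T=\Lambda/A$. If $n$ exceeds a suitable absolute constant, then

$$T^2\ge\log_2n\ge T_0^2\qquad\text{and}\qquad4T\le(1+\ln n)/2\le\ln n.$$

Theorem 3 and proposition 1 give $e_n(\gamma_d)\ge c\Lambda/n$. The finitely many remaining $n$ are covered by proposition 4, since $\Lambda\le n$.

Letting $d\to\infty$ gives the supremum over $d$. For the supremum over $n$, take $n=\lceil e^{\sqrt d}\rceil$ when $d$ is large and $n=1$ otherwise. ∎

## 5 Lower Bounds for Kernel Spaces

Theorem 3 requires $n$ to be at most exponential in $d$. To treat larger $n$, we use many distant copies of one unit. A single hyperplane can pass through all the copies, so they might share perceptrons. We prevent this by comparing each copy with a nearby region where the target almost vanishes. In the limit, a perceptron affects at most one of these comparisons.

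**Proposition 5.** *If $\delta_{2N}(\gamma_\nu,\mu)\ge\varepsilon$ for an absolutely continuous probability measure $\mu$ on $\mathbb R^d$, then $W_\nu(n,d)\ge\varepsilon N/(24n)$ for all $n\ge N$.*

**Proof.** Let $k=\lceil2n/N\rceil\le3n/N$, and fix a unit vector $\mathbf e$. For a positive integer $R$, put

$$x_j=jR^2\mathbf e,\qquad f_R(x)=\sum_{j=1}^k\gamma_\nu(x-x_j),\qquad\Delta_jh(x)=h(x+x_j)-h(x+x_j+R\mathbf e).$$

Since $\gamma_\nu$ vanishes at infinity, $\|f_R\|_{K_\nu}^2\to k$ and $\Delta_jf_R\to\gamma_\nu$ in $\mathcal L^2_\mu$ as $R\to\infty$. Let $\mu_R$ be the average of the $2k$ translates of $\mu$ by the vectors $x_j$ and $x_j+R\mathbf e$. Choose $g_R\in span_nH_d$ with $\|f_R-g_R\|^2_{\mu_R}\le\delta_n(f_R,\mu_R)+1/R$. Then

$$\sum_{j=1}^k\|\Delta_jf_R-\Delta_jg_R\|_\mu^2\le4k\,\|f_R-g_R\|^2_{\mu_R}.\tag{5.1}$$

Let $w_i$ be the unit normal of the $i$th perceptron of $g_R$. Up to sign, $\Delta_j$ maps this perceptron to the characteristic function of a slab $S_{ij}$ of width $R|w_i\cdot\mathbf e|$. For $j'\ne j$, the slabs $S_{ij}$ and $S_{ij'}$ are at distance at least $(R^2-R)|w_i\cdot\mathbf e|$. Pass to a subsequence of $R$ along which all $\mu(S_{ij})$ converge, and call the pair $(i,j)$ active if the limit is positive.

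Suppose $(i,j)$ is active. Because $\mu$ is tight and absolutely continuous, $S_{ij}$ meets a fixed ball and its width stays bounded away from zero. The slabs $S_{ij'}$ with $j'\ne j$ then escape to infinity. So each $i$ belongs to at most one active pair. Since $n/N\le k/2$, at least $k/2$ indices $j$ belong to at most $N$ active pairs.

For each such $j$, the function $\Delta_jg_R$ agrees with an element of $span_{2N}H_d$ outside a set whose $\mu$-measure tends to zero. Proposition 1, applied to the restrictions of $\mu$ to the complements of these sets, gives $\liminf\|\gamma_\nu-\Delta_jg_R\|_\mu^2\ge\varepsilon$. By inequality 5.1, $\liminf\delta_n(f_R,\mu_R)\ge\varepsilon/8$ along the subsequence. Normalizing $f_R$ and applying proposition 1 again, we get $W_\nu(n,d)\ge\varepsilon/(8k)\ge\varepsilon N/(24n)$. ∎

**Proof of the Lower Bound in Theorem 1.** After translating $\nu$, we may assume that $\alpha=\nu([-1/\Lambda,1/\Lambda])\ge Q_\nu(1/\Lambda)/2$. Let $\nu'$ be the restriction of $\nu$ to this interval, divided by $\alpha$. The kernel $K_\nu-\alpha K_{\nu'}$ is positive semidefinite, so $\alpha\|f\|_{K_\nu}^2\le\|f\|_{K_{\nu'}}^2$ for all $f\in\mathcal H_{\nu'}$ (Aronszajn, 1950). Hence $W_\nu\ge\alpha W_{\nu'}$. By equation 2.2, it remains to show that $W_{\nu'}(n,d)\ge c\Lambda/n$.

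Enlarge $T_0$ so that $2\lceil e^{4T}\rceil\le2^{T^2}$ for all $T\ge T_0$, and put $T=\Lambda/A$.

If $T\ge T_0$, then $4T\le\Lambda/2\le\ln n$, so $N=\lceil e^{4T}\rceil\le n$. Theorem 3 provides $\mu$ with $\delta_{2N}(\gamma_{\nu'},\mu)\ge cT/N$. Proposition 5 then gives $W_{\nu'}(n,d)\ge c\Lambda/n$.

If $T<T_0$, then $\Lambda$ is bounded by an absolute constant. Proposition 4 gives $\delta_2(\gamma_{\nu'},\mu)\ge c_2$, and proposition 5 with $N=1$ gives $W_{\nu'}(n,d)\ge c\Lambda/n$. ∎

## 6 Discussion

To fit every sample from every gaussian kernel model of norm one with a small mean squared error $\varepsilon$, the necessary and sufficient number of perceptrons has order $\varepsilon^{-1}\min\{\sqrt d,\ln(1/\varepsilon)\}$. In high dimensions, one gaussian unit is already as hard to fit as the whole unit ball.

The factor $\Lambda$ does not measure a lack of smoothness. It is absent both for the nondifferentiable Laplace kernel and for the analytic inverse multiquadrics. Random slabs imitate a spread of gaussian widths at constant cost (inequality 3.1), and $\Lambda$ is the cost of isolating a single width. Intermediate concentrations give intermediate rates. For example, if $\nu$ is the Cantor measure, corollary 1(iii) gives the order $\Lambda^{1-\ln2/\ln3}/n$.

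The upper bounds hold for every bounded sigmoidal activation $\sigma$, because $\sigma(kt+\sqrt k)\to\vartheta(t)$ boundedly as $k\to\infty$. They therefore also hold for ReLU networks with twice as many units. So although the gap between norms found by Kumar et al. (2025) is infinite, it costs at most a logarithmic factor over the rate $1/n$, for every input distribution.

Our lower bounds are proven only for Heaviside perceptrons, and we have not estimated the size of the samples that attain them. We also have not determined $e_n(\gamma_d)$ for $d<C_0\ln n$, or $W_\nu$ for those measures $\nu$ of unbounded support for which the two norms in theorem 1 have different orders.
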